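\documentclass[12pt]{amsart}

\usepackage{amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\Mat}{\mathrm M}
\newcommand{\sHom}{\mathcal Hom}
\newcommand{\sEnd}{\mathcal End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ch}{ch}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
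\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Polynomials with a determinantal representation]{The dimension of the set of polynomials with a determinantal representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Thom showed that the polynomials of degree at most $d$ in $n$ variables with a monic hermitian determinantal representation, of arbitrary size, form a set of dimension at most $n^3d^2$. We compute this dimension exactly, for all $n$ and $d$. For $n\geq3$ and even $d$ it equals $(n-1)d^2+1+\binom{n-2}{2}d^2/4$, and there is a similar formula for odd $d$. In particular, it is smaller than the dimension of the set of real zero polynomials precisely when $n,d\geq 3$ and $(n,d)\neq(3,3)$. The proof needs no classification of spaces of matrices of bounded rank. It uses deformations of the vector bundles attached to such spaces.
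\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A \textit{monic hermitian linear matrix polynomial} of \textit{size} $k$ has the form
$$I+M(x),\qquad M(x)=x_1M_1+\cdots+x_nM_n,$$
with hermitian $k\times k$ matrices $M_i$. It is called a \textit{determinantal representation} of the real polynomial $p=\det(I+M(x))$. The points at which $I+M(x)$ is positive semidefinite form a spectrahedron, and the interest in such representations comes largely from semidefinite programming.

A polynomial with a determinantal representation is a \textit{real zero polynomial}: it has the value $1$ at the origin, and its restriction to any real line through the origin has only real roots. We write $\cR_{n,d}$ for the set of real zero polynomials of degree at most $d$ in $n$ variables, and $\cD_{n,d}\subseteq\cR_{n,d}$ for the set of those that have a determinantal representation of some size.

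Helton and Vinnikov \cite{hv} proved that the two sets agree for $n\leq2$. Br\"and\'en \cite{br} proved that they differ in general. Netzer and Thom \cite{nt} then reduced every representation to size $nd$, and obtained the following comparison.

\begin{theorem*}[Netzer and Thom]
The sets $\cR_{n,d}$ and $\cD_{n,d}$ are closed and semialgebraic, with
$$\dim\cR_{n,d}=\binom{n+d}{d}-1\qquad\mbox{and}\qquad\dim\cD_{n,d}\leq n^3d^2.$$
\end{theorem*}

So $\cD_{n,d}$ has smaller dimension than $\cR_{n,d}$ if $d\geq4$ is fixed and $n$ is large, or if $n\geq3$ is fixed and $d$ is large. In their words, \textit{almost no} real zero polynomial then has a determinantal representation.

For representations of size exactly $d$, the dimension is known. Dickson \cite{di} bounded it by $(n-1)d^2+1$, and Reichstein and Vistoli \cite{rv} showed that this is the exact value for $n\geq3$. These results are stated for complex matrices, among which the hermitian ones are Zariski dense. For larger sizes, $M_1,\ldots,M_n$ span a space of matrices of rank at most $d$, and such spaces have been classified only for very small $d$. Kummer \cite{ku} used the classification in rank three (see \cite{eh}) to show that cubic surfaces with a real symmetric representation are singular. We are not aware of an earlier computation of $\dim\cD_{n,d}$. The recent work on the generalized Lax conjecture, namely the theorem of Kummer and Netzer on strictly hyperbolic polynomials \cite{kn} and the counterexample in \cite{oa}, concerns the convex set defined by $p$. It allows additional factors in the determinant, and so addresses a different question.

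We determine $\dim\cD_{n,d}$ in all cases not covered by Helton and Vinnikov. Theorem \ref{main} states that, for $n\geq3$,
$$\dim\cD_{n,d}=(n-1)d^2+1+\begin{cases}\binom{n-2}{2}m^2&\mbox{if } d=2m,\\[3pt] \max\left\{0,\binom{n-2}{2}m^2-2(n-2)m\right\}&\mbox{if } d=2m+1.\end{cases}$$
Thus the true order of magnitude is $n^2d^2$. We also obtain the complete list of pairs $(n,d)$ for which almost no real zero polynomial has a representation (Corollary \ref{list}), and we see that the size $nd$ is optimal up to an absolute constant (Corollary \ref{size}).

Section \ref{lower} proves the lower bound, which is the easier half. The rest of the paper is devoted to the upper bound. In Section \ref{bundles} we write the determinant in terms of two vector bundles of rank $d$ on $\PP^{n-1}$, and two maps between them. We show that a first order deformation of these data leaves the determinant unchanged if it vanishes to order three along a line. In Section \ref{plane} we bound the deformations on a plane that vanish to order one or two along a line. The main idea is to replace the identity matrix by an arbitrary matrix $\Gamma$, through the expression $\det(I+M(x)\Gamma)$, and then to specialize $\Gamma$ to rank $d$. This compares a representation of any size with one of size $d$. Section \ref{dimension} combines the estimates.

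\section{Determinants of quadratic matrix polynomials}\label{lower}

From now on $n\geq3$, unless stated otherwise. For $d\geq1$ and $0\leq 2e\leq d$ we always put $a=d-2e$, and we define
\begin{align}
\delta(n,d,e)&=d^2+1+(n-2)(d^2-2ea)+\binom{n-2}{2}e^2\label{d1}\\
&=n(e+a)^2+\binom{n+1}{2}e^2-(e^2+a^2-1).\label{d2}
\end{align}
The two expressions agree, as one sees by expanding. The first will arise as an upper bound, and the second as a lower bound.

We need the following part of a theorem of Gulliksen and Neg\aa rd \cite{gn}; see also \cite[Section 2.D]{bv}.

\begin{theorem}\label{gn}
Let $U$ be a square matrix of size at least two over a complex polynomial ring, whose submaximal minors generate an ideal of codimension four. Then every matrix $U'$ over this ring with $\tr(\operatorname{adj}(U)U')=0$ has the form $XU-UY$, with polynomial matrices $X$ and $Y$.
\end{theorem}

\begin{proposition}\label{low}
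If $e=0$ or $a\leq1$, then $\dim\cD_{n,d}\geq\delta(n,d,e)$.
\end{proposition}

\begin{proof}
Let $W$ be the complex affine space of all matrices
$$L=\begin{pmatrix}x_0^2I_e+x_0A-Q&x_0B\\ C&x_0I_a+D\end{pmatrix},$$
where the entries of $A,B,C,D$ are linear forms, and those of $Q$ are quadratic forms, in $x=(x_1,\ldots,x_n)$. Then $\dim W=n(e+a)^2+\binom{n+1}{2}e^2$, and $\det L$ is a form of degree $d$.

The elements that become hermitian for $x_0=1$ are a real form of $W$. The linear map $(G_{ij})\mapsto\sum x_ix_jG_{ij}$, from hermitian block matrices of size $ne$ to hermitian matrices $Q$, is onto. It therefore maps the positive definite cone to an open set. So on a nonempty open subset of the real form we have $Q=RR^*$ with $R$ linear in $x$. A Schur complement then gives
$$\det L(1,x)=\det\begin{pmatrix}I+A&B&R\\ B^*&I+D&0\\ R^*&0&I\end{pmatrix}\in\cD_{n,d}.$$
This subset is Zariski dense in $W$. By \eqref{d2}, it suffices to show that the differential of $\det$ at a general $L\in W$ has a kernel of dimension at most $e^2+a^2-1$. This is clear for $e+a=1$, so let $e+a\geq2$.

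We first check that a general $L$ has corank at least two only in codimension four in $\C^{n+1}$. Among the points with $x=0$, this happens only at the origin, and $n+1\geq4$. At a point with $x\neq0$ and $x_0\neq0$, evaluation maps $W$ onto all matrices, and corank at least two has codimension four there. At a point with $x\neq0$ in the hyperplane $x_0=0$, evaluation maps $W$ onto the lower block triangular matrices. Among these, corank at least two has codimension at least three. Indeed, either a diagonal block has corank at least two, or both have corank one and $C$ induces the zero map $\ker Q\to\coker D$. Counting dimensions in the incidence variety proves the claim.

By Theorem \ref{gn}, a vector in the kernel of the differential has the form $\dot L=XL-LY$. Passing to homogeneous components, we may assume that $Y$, $X_{11}$ and $X_{22}$ are constant, $X_{21}=0$, and $X_{12}$ is linear. Evaluation at $(x_0,x)=(1,0)$ gives $X(1,0)=Y$. If $ea=0$, there is only one block. Otherwise $a=1$, and the upper right block at $x_0=0$ gives
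$$X_{12}(0,x)D(x)+Q(x)Y_{12}=0.$$
As $L$ is general, there is a point with $D(x)=0$ and $Q(x)$ invertible. Hence $Y_{12}=0$, and then $X_{12}=0$. In all cases $X=Y$ is constant and block diagonal. Scalar matrices give $\dot L=0$, so the kernel has dimension at most $e^2+a^2-1$.
\end{proof}

\begin{remark}
The case $e=0$ is the theorem of Reichstein and Vistoli \cite{rv}. Dimension counts for general matrices with entries of prescribed degrees are well established; see Kleppe and Mir\'o-Roig \cite{km}, and Leal, Lozano Huerta and Vite \cite{llv} for surfaces. Our main task is to show that no other family of representations yields more polynomials.
\end{remark}

\section{The vector bundles associated with a linear matrix polynomial}\label{bundles}

We work over $\C$ with the Zariski topology, and put $\PP=\PP^{n-1}$. A tuple $M\in\Mat_k(\C)^n$ defines a map $\cO^k\to\cO(1)^k$ on $\PP$. The sheaves in the next lemma are those used by Eisenbud and Harris \cite{eh} to study spaces of matrices of low rank. We need them in families.

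\begin{lemma}\label{family}
Let $S\subseteq\Mat_k(\C)^n$ be an irreducible variety in which the hermitian tuples are dense. Let $d\geq1$ be the maximal rank of $M(x)$, for $M\in S$ and $x\in\C^n$. After replacing $S$ by a smooth dense open subset, there are open sets $\Omega'\subseteq\Omega\subseteq\PP\times S$, vector bundles $\cE_0,\cE_1$ of rank $d$ on $\Omega$, and a factorization
\begin{equation}\label{fact}
M\colon\ \cO^k\xrightarrow{\ \pi\ }\cE_1\xrightarrow{\ \mu\ }\cE_0(1)\xrightarrow{\ \iota\ }\cO(1)^k
\end{equation}
with the following properties, for every $s\in S$.
\begin{itemize}
\item[(i)] The complements of the fibers $\Omega_s$ and $\Omega'_s$ in $\PP$ have codimension at least three and two, respectively.
\item[(ii)] On $\Omega'_s$, the maps $\pi$ and $\iota$ have rank $d$ everywhere, and $\mu$ is generically invertible.
\item[(iii)] On $\Omega_s$ we have $\det\cE_1\cong\cO(e)$ and $\det\cE_0\cong\cO(-e)$, where $e$ does not depend on $s$ and $0\leq2e\leq d$.
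\item[(iv)] If $e=0$, the matrices of $s$ have a common kernel of dimension $k-d$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that $S$ is smooth. On $\PP\times S$, let $\cE_1$ be the double dual of $\cO^k/\ker M$, and let $\cE_0(1)$ be the saturation of the image of $M$. Both sheaves are reflexive, and $M$ factors as in \eqref{fact}. Let $\Omega$ be the set where both are locally free. Let $\Omega'$ be the set where the torsion free sheaves $\cO^k/\ker M$ and $\cO^k/\cE_0$ are locally free. The complements of these sets have codimension at least three and two \cite[Section 1]{ha}. After shrinking $S$, we obtain (i) and (ii).

The Picard group of $\Omega_s$ is generated by $\cO(1)$. The degrees of $\cE_0$ and $\cE_1$ can be computed on a line in $\Omega'_s$, so they are locally constant in $s$. On such a line, $\cE_1=\cO^k/\ker M$ and $\cE_0^\vee=\cO^k/\ker M^t$, provided the line is general. If $s$ is hermitian and the line is real, these two bundles are complex conjugate, so they have the same degree $e$. We have $e\geq0$ because $\cE_1$ is globally generated on the line. We have $2e\leq d$ because $\det\mu$ is a nonzero section of $\cO(d-2e)$.

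If $e=0$, the Pl\"ucker coordinates of $\ker\pi$ are regular functions on $\Omega'_s$. They are therefore constant, which proves (iv).
\end{proof}

\begin{example}
The bundles need not split. If $M(x)$ is $i$ times the generic real skew-symmetric matrix of size three, then $d=2$, $e=1$ and $\cE_1\cong T_{\PP^2}(-1)$.
\end{example}

We keep the notation of Lemma \ref{family}, and enlarge the family of determinants by considering
$$\Phi\colon S\times\Mat_k(\C)\to\C[x_1,\ldots,x_n],\qquad(M,\Gamma)\mapsto\det(I+M(x)\Gamma).$$
Put $\gamma=\pi\Gamma\iota\colon\cE_0\to\cE_1$. Since the trace is invariant under cyclic permutations,
\begin{equation}\label{traces}
\tr\big((M\Gamma)^r\big)=\tr\big((\mu\gamma)^r\big)\qquad\mbox{for all } r\geq1.
\end{equation}
By Newton's identities, the quadruple $(\cE_0,\cE_1,\gamma,\mu)$ thus determines $\Phi(M,\Gamma)$.

\begin{definition}
For fixed $s$ and $\Gamma$, the \textit{deformation complex} $\cC=\cC_\Gamma$ on $\Omega_s$ is
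\begin{align*}
\sEnd(\cE_0)\oplus\sEnd(\cE_1)&\xrightarrow{\ \partial\ }\sHom(\cE_0,\cE_1)\oplus\sHom(\cE_1,\cE_0(1)),\\
(u_0,u_1)&\longmapsto(u_1\gamma-\gamma u_0,\ u_0\mu-\mu u_1),
\end{align*}
placed in degrees $0$ and $1$. We write $\HH^q(Y,\cC)$ for the hypercohomology of its restriction to a subvariety $Y$.
\end{definition}

This is the usual deformation complex for bundles with maps; compare \cite{bira,gk}. On an affine cover, a class in $\HH^1(\cC)$ is given by a $1$-cocycle $(u_0^{\rho\sigma},u_1^{\rho\sigma})$ and local sections $(\dot\gamma^\rho,\dot\mu^\rho)$ with
$$(\dot\gamma^\sigma,\dot\mu^\sigma)-(\dot\gamma^\rho,\dot\mu^\rho)=\partial(u_0^{\rho\sigma},u_1^{\rho\sigma}).$$
The cocycle changes the gluing of the bundles, and the sections change the maps. In this way $\HH^1(\cC)$ classifies the deformations of the quadruple over $\C[\varepsilon]/(\varepsilon^2)$. In particular, a tangent vector $\xi$ to $S\times\Mat_k(\C)$ at $(s,\Gamma)$ has a class $[\xi]\in\HH^1(\Omega_s,\cC)$, which depends linearly on $\xi$.

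\begin{lemma}\label{three}
Let $\Pi\subseteq\Omega_s$ be a projective plane, and $t$ a linear form on $\Pi$. If $[\xi]|_\Pi\in t^3\,\HH^1(\Pi,\cC(-3))$, then the polynomial $d\Phi(\xi)$ vanishes on the three-dimensional subspace of $\C^n$ underlying $\Pi$.
\end{lemma}

\begin{proof}
Write $[\xi]|_\Pi=t^3\eta$ and represent $\eta$ as above. Put $\psi=\mu\pi\Gamma$, $\phi=\psi\iota=\mu\gamma$ and $H=\iota\psi=M\Gamma$. The local sections $w^\rho=\dot\mu^\rho\gamma+\mu\dot\gamma^\rho$ of $\sEnd(\cE_0)(-2)$ satisfy
$$w^\sigma-w^\rho=[u_0^{\rho\sigma},\phi].$$
Now $\iota u_0^{\rho\sigma}\psi$ is a cocycle with values in $\sEnd(\cO^k)(-2)$. Since $H^1(\Pi,\cO(-2))=0$, it has the form $c^\sigma-c^\rho$. The matrices $\iota w^\rho\psi-[c^\rho,H]$ then glue to a global section of $\sEnd(\cO^k)(-1)$, which must be zero. For $r\geq1$ we get
$$\tr(\phi^rw^\rho)=\tr(H^{r-1}\iota w^\rho\psi)=\tr(H^{r-1}[c^\rho,H])=0.$$
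Also $\tr w^\rho=0$, since these traces glue to a section of $\cO(-2)$. On $\Pi$, the derivative of \eqref{traces} in direction $\xi$ is therefore $rt^3\tr(\phi^{r-1}w^\rho)=0$ for all $r\geq1$. Newton's identities give the claim.
\end{proof}

\section{On deformations over a projective plane}\label{plane}

In this section $\Pi$ is a projective plane, and $\ell=\{t=0\}$ is a line in $\Pi$. Cohomology is taken on $\Pi$ unless another space is indicated.

We say that a filtration of a sheaf $\cF$ \textit{extends} to a first order deformation of $\cF$ if it lifts to a filtration whose quotients are flat over $\C[\varepsilon]/(\varepsilon^2)$. Such deformations are closed under Baer sums and scalar multiples, so they form a linear subspace of $\Ext^1(\cF,\cF)$. The \textit{degree} of a one-dimensional sheaf is the degree of its support, counted with multiplicities. The next lemma is an application of the filtered Ext groups of Dr\'ezet and Le Potier \cite[Section 1]{dl}; see also \cite[Appendix 2.A]{hl}.

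\begin{lemma}\label{filtered}
Let $N$ be a $d\times d$ matrix of linear forms on $\Pi$ with $\det N|_\ell\neq0$, and let $\cF=\coker(N\colon\cO(-1)^d\to\cO^d)$. Let $0=\cF_0\subset\cdots\subset\cF_r=\cF$ be a filtration with pure one-dimensional quotients $\cG_i=\cF_i/\cF_{i-1}$ of degrees $d_i$. Assume
$$\Hom(\cG_i,\cG_j(-2))=0\qquad\mbox{for all } i\leq j.$$
Then the matrices $Z\in\Mat_d(\C)$ for which the filtration extends to $\coker(N+\varepsilon tZ)$ form a linear space of dimension at most
$$\sum_{i\leq j}d_id_j+\sum_{i<j}\dim\Hom(\cG_i|_\ell,\cG_j|_\ell).$$
\end{lemma}

\begin{proof}
Choose a finite filtered resolution of $\cF$ whose graded pieces are locally free resolutions of the $\cG_i$. Let $\cK$ be its complex of endomorphism sheaves, $\cK_-$ the subcomplex that preserves the filtration, and $\cK_+=\cK/\cK_-$. These are complexes of vector bundles, and $\cK$ computes $\Ext^*(\cF,\cF)$. The complex $\cK_-$ is a successive extension of complexes computing $\Ext^*(\cG_j,\cG_i)$ for $i\leq j$. Likewise, $\cK_+$ is a successive extension of complexes computing $\Ext^*(\cG_i,\cG_j)$ for $i<j$. If the filtration extends to a deformation, then the class of the deformation comes from $\HH^1(\cK_-)$, so it maps to zero in $\HH^1(\cK_+)$.

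The presentation of $\cF$ gives $H^0(\cF(-1))=0$ and $H^0(\cF)=\C^d$. Hence $\Hom(\cF,\cF(-1))=0$, and there is an injection
$$\Mat_d(\C)=\Hom(\cO(-1)^d,\cF(-1))\hookrightarrow\HH^1(\cK(-1)),\qquad Z\mapsto[Z].$$
Up to sign, $t[Z]$ is the class of $\coker(N+\varepsilon tZ)$. So the dimension in question is at most
\begin{equation}\label{two}
\dim\HH^1(\cK_-(-1))+\dim\ker\big(t\colon\HH^1(\cK_+(-1))\to\HH^1(\cK_+)\big).
\end{equation}

We have $\HH^0(\cK_-(-1))\subseteq\Hom(\cF,\cF(-1))=0$. By Serre duality and the assumption, $\Ext^2(\cG_j,\cG_i(-1))=0$ for $i\leq j$. So $\cK_-(-1)$ has hypercohomology only in degree one. Riemann--Roch gives $\chi(\cG_j,\cG_i(-1))=-d_id_j$, and the first term of \eqref{two} equals $\sum_{i\leq j}d_id_j$.

The kernel in \eqref{two} is a quotient of $\HH^0(\ell,\cK_+)$. Since $t$ is not a zero divisor on $\cG_i$, the resolution of $\cG_i$ restricts to a resolution of $\cG_i|_\ell$. Thus $\dim\HH^0(\ell,\cK_+)\leq\sum_{i<j}\dim\Hom(\cG_i|_\ell,\cG_j|_\ell)$.
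\end{proof}

We return to the factorization \eqref{fact} for a fixed $s$, and assume
\begin{equation}\label{good}
e\geq1,\qquad\Pi\subseteq\Omega_s,\qquad\ell\subseteq\Omega'_s,\qquad\det\mu|_\ell\neq0.
\end{equation}
On $\Pi$, the sheaf
$$\cP=\coker(\mu\colon\cE_1(-1)\to\cE_0)$$
is zero if $a=0$. Otherwise it is pure of dimension one and has degree $a$. Its support need not be reduced, and for this reason we keep track of its Harder--Narasimhan filtration.

A first order deformation of $(\cE_0,\cE_1,\mu)$ induces one of $\cP$. Let
$$U_\Gamma\subseteq\HH^1(\cC_\Gamma(-1))$$
be the linear space of all $\eta$ such that the Harder--Narasimhan filtration of $\cP$ extends to the deformation induced by $t\eta$. The following estimates are the core of the proof.

\begin{proposition}\label{key}
Assume \eqref{good}. For all $\Gamma$ in a dense open subset of $\Mat_k(\C)$ we have:
\begin{itemize}
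\item[(i)] $\HH^0(\ell,\cC_\Gamma)$ consists of the scalars, $\HH^0(\ell,\cC_\Gamma(-j))=0$ for $j\geq1$, and $\dim\HH^1(\ell,\cC_\Gamma)=d^2+1$;
\item[(ii)] $\dim\HH^1(\cC_\Gamma(-2))\leq e^2$;
\item[(iii)] $\dim U_\Gamma\leq d^2-2ea$.
\end{itemize}
\end{proposition}

\begin{proof}
\textit{Step 1: It suffices to find one $\Gamma$.}
The first assertion of (i) implies the other two. Indeed, an element of $\HH^0(\ell,\cC(-j))$, multiplied by a nonzero form of degree $j$, is a scalar with a zero, and so it vanishes. Next, the line bundle summands of $\cE_1|_\ell$ have degree at least $0$, and those of $\cE_0(1)|_\ell$ have degree at most $1$. Since $\mu|_\ell$ is generically invertible, all these degrees lie in $\{0,1\}$. Hence $H^1(\ell,\cC^1)=0$ and $\HH^2(\ell,\cC)=0$. The bundles $\cC^0$ and $\cC^1$ have equal rank, and degrees $0$ and $d^2$. Therefore
$$\dim\HH^1(\ell,\cC)=d^2+\dim\HH^0(\ell,\cC).$$

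Let $\mathcal H=\sHom(\cE_0,\cE_1)$. There is an exact sequence
$$0\to\mathcal H[-1]\to\cC_\Gamma\to\overline{\cC}\to0,$$
where $\overline{\cC}$ is the deformation complex of $(\cE_0,\cE_1,\mu)$ and does not depend on $\Gamma$. The connecting maps $\partial_q\colon\HH^q(\overline{\cC}(-j))\to H^q(\mathcal H(-j))$ depend linearly on $\Gamma$, and
$$\dim\HH^1(\cC_\Gamma(-j))=\dim\coker\partial_0+\dim\ker\partial_1.$$
Moreover, $U_\Gamma$ is the preimage of a fixed subspace $\overline U\subseteq\HH^1(\overline{\cC}(-1))$. So, with $j=1$,
$$\dim U_\Gamma=\dim\coker\partial_0+\dim(\overline U\cap\ker\partial_1).$$
These dimensions are upper semicontinuous in $\Gamma$, and so is $\dim\HH^0(\ell,\cC_\Gamma)$. It is thus enough to find a single $\Gamma$ that satisfies (ii), (iii) and the first assertion of (i).

\smallskip
\textit{Step 2: The choice of $\Gamma$, and assertion (i).}
We take $\Gamma=\Gamma_1\Gamma_0$, where $\Gamma_0$ is a $d\times k$ matrix and $\Gamma_1$ is a $k\times d$ matrix. Then $\gamma=\beta\alpha$, with
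$$\alpha=\Gamma_0\iota\colon\cE_0\to\cO^d,\qquad\beta=\pi\Gamma_1\colon\cO^d\to\cE_1.$$
Both $\det\alpha$ and $\det\beta$ are forms of degree $e$. On $\ell$, their divisors are pullbacks of Schubert divisors under the maps to Grassmannians given by $\iota$ and $\pi$. A general translate of such a divisor pulls back to a reduced divisor that avoids any given finite set \cite{kl}. So we can arrange that $\det\alpha$ and $\det\beta$ have simple zeros on $\ell$, and that no two of $\det\alpha,\det\beta,\det\mu$ have a common zero on $\ell$. On $\Pi$, these three forms are then pairwise coprime, and the first two are squarefree.

Let $N=\alpha\mu\beta$, a $d\times d$ matrix of linear forms. Choose vectors $v,w$ spanning $\ell$, with $N(v)$ invertible. Since $e\geq1$, the form $\det N$ has two distinct zeros on $\ell$. So $J=N(v)^{-1}N(w)$ is not scalar, and there is a basis $b_1,\ldots,b_d$ with $Jb_1=b_2+\cdots+b_d$. Replacing $\Gamma_0$ by $g\Gamma_0$, with $g\in\mathrm{GL}_d(\C)$, changes neither $J$ nor the three divisors. We can therefore assume that $N(v)$ is diagonal in this basis, with distinct entries. Then only scalar matrices commute with both $N(v)$ and $N(w)$.

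Let $(u_0,u_1)\in\HH^0(\ell,\cC)$. The matrix $c=\alpha u_0\alpha^{-1}=\beta^{-1}u_1\beta$ is regular on all of $\ell$, hence constant. It commutes with $N|_\ell$, so it is scalar. This proves (i).

\smallskip
\textit{Step 3: Comparison with matrices of size $d$, and assertion (ii).}
Let $\cC'$ be the complex
\begin{align*}
\cC^0&\longrightarrow\sHom(\cE_0,\cO^d)\oplus\sHom(\cO^d,\cE_1)\oplus\sHom(\cE_1,\cE_0(1)),\\
(u_0,u_1)&\longmapsto(-\alpha u_0,\ u_1\beta,\ u_0\mu-\mu u_1).
\end{align*}
Then $\HH^1(\cC')$ classifies the first order deformations of $(\cE_0,\cE_1,\alpha,\beta,\mu)$, with $\cO^d$ kept fixed. There is a map $\cC'\to\cC$, given by the identity in degree zero and by
$$(\dot\alpha,\dot\beta,\dot\mu)\mapsto(\beta\dot\alpha+\dot\beta\alpha,\ \dot\mu)$$
in degree one. If local sections satisfy $\beta\dot\alpha+\dot\beta\alpha=0$, then $\dot\alpha\alpha^{-1}=-\beta^{-1}\dot\beta$ is regular outside a finite set, and hence regular. So the kernel and the cokernel of $\cC'\to\cC$ are the end terms of the exact sequence
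$$0\to\sEnd(\cO^d)\to\sHom(\cE_0,\cO^d)\oplus\sHom(\cO^d,\cE_1)\to\mathcal H\to\cW\to0,$$
both placed in degree one. The sheaf $\cW$ is supported on the finite set $\det\alpha=\det\beta=0$. Its Chern character is $(\ch\cE_0^\vee-d)(\ch\cE_1-d)$, so its length is $e^2$. Since $\cO(-1)$ and $\cO(-2)$ have no cohomology on $\Pi$, we obtain exact sequences
\begin{equation}\label{comp1}
0\to\HH^1(\cC'(-j))\to\HH^1(\cC(-j))\to\C^{e^2}\qquad(j=1,2).
\end{equation}

Next consider the map
$$\cC'^1\to\sEnd(\cO^d)(1),\qquad(\dot\alpha,\dot\beta,\dot\mu)\mapsto\dot\alpha\mu\beta+\alpha\dot\mu\beta+\alpha\mu\dot\beta,$$
which records the change of $N$. It vanishes on the image of $\cC'^0$. Conversely, for a local section of its kernel put
\begin{align*}
u_0&=-\alpha^{-1}\dot\alpha=(\dot\mu\beta+\mu\dot\beta)(\mu\beta)^{-1},\\
u_1&=\dot\beta\beta^{-1}=-(\alpha\mu)^{-1}(\dot\alpha\mu+\alpha\dot\mu).
\end{align*}
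By coprimality these are regular outside a finite set, hence regular, and $(u_0,u_1)$ maps to the given section. So the differential of $\cC'$, which is injective, has a cokernel that embeds into $\sEnd(\cO^d)(1)$. This gives injections
\begin{equation}\label{comp2}
\HH^1(\cC'(-j))\hookrightarrow H^0\big(\sEnd(\cO^d)(1-j)\big).
\end{equation}
For $j=2$ the right hand side is zero, and (ii) follows from \eqref{comp1}.

\smallskip
\textit{Step 4: Assertion (iii).}
The injections
$$\cO(-1)^d\xrightarrow{\ \beta\ }\cE_1(-1)\xrightarrow{\ \mu\ }\cE_0\xrightarrow{\ \alpha\ }\cO^d$$
filter $\cF=\coker N$ with quotients $(\coker\beta)(-1)$, $\cP$ and $\coker\alpha$, of degrees $e$, $a$ and $e$. Refine the middle step by the Harder--Narasimhan filtration of $\cP$, or omit it if $a=0$. Denote the resulting pure quotients by $\cG_1,\ldots,\cG_r$.

We check that $\Hom(\cG_i,\cG_j(-2))=0$ for $i\leq j$. If both sheaves come from $\cP$, they are semistable, and the slope of $\cG_i$ exceeds that of $\cG_j(-2)$. If they come from different steps of the original filtration, their supports have no common component. Finally, $\cG_1$ and $\cG_r$ are torsion free of rank one on reduced curves. For such a sheaf $\cG$, a map $\cG\to\cG(-2)$ is multiplication by a rational section of $\cO(-2)$ that is integral over the local rings of the curve. This section is regular on the normalization, so it is zero.

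The sheaf $\cG_i|_\ell$ has length $d_i$, so $\dim\Hom(\cG_i|_\ell,\cG_j|_\ell)\leq d_id_j$. This space is zero if the sheaves come from different steps, because their supports on $\ell$ are then disjoint. The bound in Lemma \ref{filtered} is therefore at most $d^2-e^2-2ea$.

Now let $\eta\in U_\Gamma\cap\HH^1(\cC'(-1))$, and let $Z\in\Mat_d(\C)$ be its image under \eqref{comp2}. Then $t\eta$ is a deformation of $(\cE_0,\cE_1,\alpha,\beta,\mu)$ in which $N$ becomes $N+\varepsilon tZ$. The cokernels of the deformed maps are flat, since the maps are injective modulo $\varepsilon$. So the original filtration of $\cF$ extends to $\coker(N+\varepsilon tZ)$. By the definition of $U_\Gamma$, its refinement extends as well. Lemma \ref{filtered} and \eqref{comp1} now give
$$\dim U_\Gamma\leq(d^2-e^2-2ea)+e^2=d^2-2ea.\qedhere$$
\end{proof}

\section{The dimension formula}\label{dimension}

We now pass from planes to $\PP$, using finitely many planes through one line.

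\begin{proposition}\label{up}
In the situation of Lemma \ref{family}, the image of $S$ under $M\mapsto\det(I+M(x))$ has complex dimension at most $\delta(n,d,e)$.
\end{proposition}

\begin{proof}
First let $e=0$. By Lemma \ref{family}(iv), each hermitian tuple in $S$ has the same determinant as a tuple of size $d$. Determinants of size $d$ are invariant under conjugation, and a general tuple commutes only with scalars. So they form a set of dimension at most $nd^2-(d^2-1)=\delta(n,d,0)$. Since the hermitian tuples are dense in $S$, this proves the claim.

Now let $e\geq1$. We bound the dimension of the larger set $\Phi(S\times\Mat_k(\C))$. Let $v_1,\ldots,v_n$ be a basis of $\C^n$, let $\ell$ be the line spanned by $v_1,v_2$, and let $V$ be the span of $v_3,\ldots,v_n$. For $0\neq y\in V$, let $\Pi_y$ be the plane spanned by $v_1,v_2,y$, and let $t$ denote the coefficient of $y$ on it. Put
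$$Y_1=\{v_3,\ldots,v_n\},\qquad Y_2=\{v_i+v_j\mid3\leq i<j\leq n\}.$$
A linear form on $V$ is determined by its values on $Y_1$, and a quadratic form by its values on $Y_1\cup Y_2$.

For a given $s$ and a general basis, \eqref{good} holds for all planes $\Pi_y$ with $y\in Y_1\cup Y_2$. Fix such a basis, and shrink $S$ so that this holds for every $s$. On each of the finitely many varieties $\Pi_y\times S$, the sheaf $\cP$ is then flat over $S$. Over a dense open subset of $S$, it has a filtration with flat quotients that induces the Harder--Narasimhan filtration on every fiber \cite[Theorem 2.3.2]{hl}. We shrink $S$ accordingly.

The differential $d\Phi$ has maximal rank on a dense open set, and this rank is the dimension of the image. Choose $s$ in the projection of that set to $S$. Then choose $\Gamma$ such that the rank at $(s,\Gamma)$ is maximal, and such that the conclusions of Proposition \ref{key} hold on each of the finitely many planes. Let $T$ be the tangent space at $(s,\Gamma)$.

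Let $\mathcal I$ be the ideal sheaf of $\ell$, and put $\cC_j=\cC/\mathcal I^j\cC$. We filter $T=T_0\supseteq T_1\supseteq\cdots$ by
$$T_j=\{\xi\in T\mid[\xi]\mbox{ maps to zero in }\HH^1(\Omega_s,\cC_j)\}.$$
There are exact sequences
$$0\to\cC(-j)|_\ell\otimes\operatorname{Sym}^jV^*\to\cC_{j+1}\to\cC_j\to0.$$
By Proposition \ref{key}(i) and induction, $\HH^0(\cC_j)$ consists of the scalars for $j\geq1$. In particular $\HH^0(\cC_{j+1})\to\HH^0(\cC_j)$ is onto. So taking leading terms gives well defined linear maps
$$\lambda_j\colon T_j\to\HH^1(\ell,\cC(-j))\otimes\operatorname{Sym}^jV^*,\qquad\ker\lambda_j=T_{j+1}.$$
We regard $\lambda_j(\xi)$ as a vector valued form of degree $j$ on $V$.

The same argument on any plane $\Pi_y\subseteq\Omega_s$ shows that
$$t^j\colon\HH^1(\Pi_y,\cC(-j))\to\HH^1(\Pi_y,\cC)$$
is injective. For $\xi\in T_j$ there is thus a unique $\eta_j(\xi)\in\HH^1(\Pi_y,\cC(-j))$ with
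$$[\xi]|_{\Pi_y}=t^j\eta_j(\xi).$$
By naturality of the exact sequences, $\lambda_j(\xi)(y)=\eta_j(\xi)|_\ell$.

The condition $\Pi_y\subseteq\Omega_s$ holds for a nonempty open set of $y$, so these planes cover a dense subset of $\PP$. Lemma \ref{three} therefore shows $T_3\subseteq\ker d\Phi$. It remains to bound $\dim T/T_3$.

Fix $y\in Y_1\cup Y_2$, and let $z_j(y)$ be the rank of $\xi\mapsto\lambda_j(\xi)(y)$ on $T_j$. Proposition \ref{key}(ii) gives
$$z_2(y)\leq\dim\eta_2(T_2)\leq e^2.$$
The Harder--Narasimhan filtration extends over $S$, so $\eta_1(T_1)\subseteq U_\Gamma$. The space $\eta_1(T_1)$ contains $t\eta_2(T_2)$, which restricts to zero on $\ell$ and has the same dimension as $\eta_2(T_2)$. Hence Proposition \ref{key}(iii) gives
$$z_1(y)+z_2(y)\leq\dim\eta_1(T_1)\leq d^2-2ea.$$
Finally, $\dim T/T_1\leq d^2+1$ by Proposition \ref{key}(i). By the choice of $Y_1$ and $Y_2$ we conclude
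\begin{align*}
\dim T/T_3&\leq d^2+1+\sum_{y\in Y_1}z_1(y)+\sum_{y\in Y_1\cup Y_2}z_2(y)\\
&\leq d^2+1+(n-2)(d^2-2ea)+\binom{n-2}{2}e^2.
\end{align*}
By \eqref{d1}, this is $\delta(n,d,e)$.
\end{proof}

The upper and lower bounds now meet.

\begin{theorem}\label{main}
Let $n\geq3$, $d\geq1$ and $m=\lfloor d/2\rfloor$. Then
$$\dim\cD_{n,d}=(n-1)d^2+1+\max\left\{0,\ \binom{n-2}{2}m^2-2(n-2)m(d-2m)\right\}.$$
\end{theorem}

\begin{proof}
The right hand side is $\max\{\delta(n,d,0),\delta(n,d,m)\}$, which is a lower bound by Proposition \ref{low}.

By \cite[Corollary 2.3 and Theorem 2.4]{nt}, every element of $\cD_{n,d}$ has a representation of size $k=nd$ in which all matrices $M(x)$ have rank at most $d$. Take the Zariski closure in $\Mat_k(\C)^n$ of the set of all hermitian tuples with this rank condition. It has finitely many irreducible components, and the hermitian tuples are dense in each of them. By Proposition \ref{up}, the determinants from a nonzero component lie in a complex variety of dimension at most $\delta(n,d',e)$, for some $2e\leq d'\leq d$. The real points of that variety have real dimension at most $\delta(n,d',e)$.

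By \eqref{d2}, the number $\delta(n,d',e)$ increases with $d'$ when $e$ is fixed. By \eqref{d1}, $\delta(n,d,e)$ is a convex function of $e$ when $d$ is fixed. So the largest possible value is $\delta(n,d,0)$ or $\delta(n,d,m)$.
\end{proof}

\begin{corollary}\label{list}
Let $n,d\geq1$. Then $\dim\cD_{n,d}<\dim\cR_{n,d}$ if and only if $n\geq3$, $d\geq3$ and $(n,d)\neq(3,3)$. For $n=3$, the difference of the dimensions is $\binom{d-1}{3}$.
\end{corollary}

\begin{proof}
For $n\leq2$ the two sets agree \cite{hv}. For $n\geq3$ and $d\leq2$, Theorem \ref{main} gives $\binom{n+d}{d}-1$. For $n=3$ it gives
$$2d^2+1=\binom{d+3}{3}-1-\binom{d-1}{3}.$$
Now let $d\geq3$ and $n\geq4$. In passing from $n-1$ to $n$, each $\delta(n,d,e)$ grows by at most $d^2+(n-3)d^2/4$. The dimension of $\cR_{n,d}$ grows by
$$\binom{n+d-1}{d-1}\geq\binom{d+2}{3}+(n-3)\binom{d+2}{4}>d^2+(n-3)\frac{d^2}{4}.$$
So the difference of the dimensions increases strictly with $n$.
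\end{proof}

The formula also shows how much is gained by allowing large matrices.

\begin{corollary}\label{size}
Let $n\geq3$ and $d\geq2$.
\begin{itemize}
\item[(i)] The polynomials with a representation of size $d$ form a subset of $\cD_{n,d}$ of smaller dimension if and only if either $d$ is even and $n\geq4$, or $d$ is odd and $(n-3)(d-1)>8$.
\item[(ii)] Some element of $\cD_{n,d}$ has no representation of size at most $nd/36$.
\end{itemize}
\end{corollary}

\begin{proof}
The set in (i) has dimension $(n-1)d^2+1$, and the stated conditions say that the maximum in Theorem \ref{main} is positive.

For (ii), note that the hermitian matrices of size $k$ and rank at most $d$ form a set of dimension at most $2dk$. So the elements of $\cD_{n,d}$ with a representation of size at most $nd/36$ form a set of dimension at most $n^2d^2/18$. On the other hand $m\geq d/3$, and \eqref{d2} gives $\delta(n,d,m)>n^2m^2/2\geq n^2d^2/18$.
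\end{proof}

\begin{example}
Here are some values, together with the bound of Netzer and Thom.
$$\begin{array}{c|ccccc}
(n,d)&(3,4)&(4,3)&(4,4)&(8,3)&(8,4)\\\hline
n^3d^2&432&576&1024&4608&8192\\
\dim\cR_{n,d}&34&34&69&164&494\\
\dim\cD_{n,d}&33&28&53&67&173
\end{array}$$
For cubics, the dimension is $9n-8$ when $3\leq n\leq7$, and it is attained by matrices of size three. For $n\geq8$ it is $\binom{n+1}{2}+4n-1$. It is then attained by the polynomials
$$(1+l_1-q)(1+l_2)-l_3^2-l_4^2,$$
where $l_1,\ldots,l_4$ are real linear forms and $q$ is a positive definite quadratic form.
\end{example}

\end{document}
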